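# Characterizing the Reward Signals of Probabilistic Reward Machines: A Myhill–Nerode Theorem and a No-Cloning Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic reward machines (PRMs) were introduced to represent rewards that are both stochastic and non-Markovian. A reward function of this kind draws its rewards independently, given the labels. However, the hidden state of a PRM generally correlates the rewards it emits, and it has been unclear which reward functions PRMs encode. In this paper, we answer this question. A reward function is encoded by a PRM exactly when some PRM reproduces its one-step marginals and its histories fall into finitely many classes under *eventual* agreement of future rewards. Necessity follows from a no-cloning bound: with $n$ states, and apart from finitely much information, the past influences fewer than $2\sqrt n$ future rewards. This order is optimal. We also show that the criterion is decidable in polynomial space.

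## Introduction

Reward machines (Toro Icarte et al. 2018) describe history-dependent rewards by finite automata, so that reinforcement learning can proceed on a product with the environment. Dohmen et al. (2022) extended them to stochastic rewards. In their model, a reward function assigns a distribution to every label history. A PRM *encodes* the function if the law of its reward sequence is the product of these distributions. Their convergence theorem assumes that an encoding PRM exists, and their learner outputs machines from the subclass of reward-deterministic PRMs.

The content of this assumption appears not to have been examined. A machine can use random transitions to prepare a coin whose bias depends on the history. However, it holds only a sample of the coin, and paying out that sample twice gives correlated rewards. Which reward functions can a finite machine nevertheless sample independently, forever?

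In this paper, we give an exact answer. Call two histories *eventually equivalent* if, along every infinite continuation, they give different reward distributions only finitely often. Among the functions whose marginals come from a PRM, the encodable ones are those for which this congruence has finite index. Finite index of the ordinary Nerode congruence characterizes the strictly smaller reward-deterministic class.

For sufficiency, we construct a sampler that keeps boundedly many simulations and spends each on a single reward. For necessity, we prove the no-cloning bound. We then show that the index is at most the number of states of any encoder, and we reduce encodability to one identity that can be checked in polynomial space.

### Related Work

The stochastic reward machines of Corazza, Gavran, and Neider (2022) have deterministic transitions and random outputs, so their rewards are independent by construction. Later work on PRMs has focused on efficient learning (e.g., Lin and Zhang 2024). PRMs are stochastic sequential machines (Paz 1971), and it is classical that deterministic probabilistic automata generate fewer distributions than general ones (Vidal et al. 2005).

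The closest result we know is due to Droste and Gastin (2007). They show that a product over all positions of a word is computed by a weighted automaton when the factors form a recognizable step function, and that this fails for general factors. Their sufficient condition corresponds to the reward-deterministic case. Our condition is necessary and sufficient, and it allows infinitely many different factors.

Bell and Smertnig (2023) decide whether a weighted automaton is determinizable. Guttenberg et al. (2026) do so in polynomial space, by way of an identity. In those problems an automaton for the joint law is given, whereas here its existence is the question. We borrow the use of irreducible components as states from the first paper, and the method of testing an identity from the second.

Barnum et al. (2006) show that states which one device can clone are perfectly distinguishable. Our Theorem 4 is an analogue, proved by Kakutani's (1948) affinity argument. The dimension count (†) below is a simple case of the linear Cauchy–Davenport principle (cf. Hou, Leung, and Xiang 2002). Merging runs that reach the same state, as our sampler does, is a standard device in determinizing $\omega$-automata.

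## Encodable Reward Functions

Fix a finite label alphabet $\Sigma=2^{\mathsf{AP}}$ and a finite reward set $\Gamma$. A *history* is a word in $\Sigma^*$, and a *reward function* is a map $R:\Sigma^+\to\mathsf{Dist}(\Gamma)$. We write $x_{\le t}$ for the prefix of $x$ of length $t$. Distributions are row vectors.

**Definition 1 (PRM; Dohmen et al. 2022).** A PRM $H$ has a finite state set $Y$, an initial state $y_I$, transition probabilities $\tau(y,\ell,y')$, and rewards $\varrho(y,\ell,y')\in\Gamma$. Let $\mathbf H(\ell\gamma)[y,y']$ equal $\tau(y,\ell,y')$ if $\varrho(y,\ell,y')=\gamma$, and $0$ otherwise. Let $\mathbf y_I$ be the point mass at $y_I$. Then $H$ *encodes* $R$ if, for all label and reward sequences,

$$\mathbf y_I\,\mathbf H(\ell_1\gamma_1)\cdots\mathbf H(\ell_k\gamma_k)\,\mathbf 1=\prod_{t=1}^k R(\ell_1\cdots\ell_t)(\gamma_t).\tag{1}$$

The PRM is *reward-deterministic* if a state, a label and a reward determine at most one successor.

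Consider any finite-state device that starts from a distribution and draws its next state and reward jointly. It becomes a PRM once we store the last reward in the state and add a fresh initial state. We use this conversion freely.

The *marginal* of a PRM $H$ is the function $R_H$ that maps $w$ to the law of the last reward emitted on $w$.

**Definition 2 (Marginal Representation).** A *marginal representation* of $R$ of dimension $m$ consists of a distribution $\alpha$ on $m$ states, a morphism $M$ from $\Sigma^*$ to the $m\times m$ stochastic matrices, and an $m\times|\Gamma|$ stochastic matrix $B$, such that $R(w)=\alpha M(w)B$ for all $w\in\Sigma^+$.

Every $R_H$ has such a representation on $Y\times\Gamma$. Conversely, moving by $M$ and emitting by $B$ gives a PRM with marginal $R$. Having a marginal representation is therefore necessary for encodability.

**Example 1.** An agent carries coffee through an office. Label $a$ means walking and label $o$ means serving. For $d\in\{1,2,\dots,\infty\}$, let $R_d(wo)$ pay $1$ with probability $2^{-|w|_a}$ if $|w|_o<d$. All other rewards are $0$. A two-state PRM, in which hot coffee turns cold with probability $1/2$ on each $a$, has marginal $R_\infty$. It does not encode $R_\infty$, because two consecutive servings always receive the same reward.

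**Definition 3 (Eventual Equivalence and Depth).** Histories $u,v$ *disagree at time* $t\ge1$ along $x\in\Sigma^\omega$ if $R(ux_{\le t})\ne R(vx_{\le t})$.

- We write $u\equiv v$ if they never disagree.
- We write $u\approx v$ if they disagree only finitely often along each $x$.
- The *depth* of $R$ is the least $d$ such that $\Sigma^*$ has a finite partition in which two histories of the same part disagree at most $d$ times along each $x$. It is infinite if there is no such $d$.

Both relations are right congruences. The first has its usual meaning.

**Proposition 1.** *A reward-deterministic PRM encodes $R$ if and only if $\equiv$ has finite index. In that case, $R$ is given by a stochastic reward machine with one state per class.*

*Proof.* Take a reward-deterministic encoder. For each history $u$, choose a reward sequence of positive probability. It leads to a unique state. Dividing (1) for $uz$ by (1) for $u$ shows that this state determines every $R(uz)$, so the index is finite.

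Conversely, on label $\ell$, move from $[u]$ to $[u\ell]$ and draw a reward from $R(u\ell)$. This is a stochastic reward machine. Storing the last reward makes it a reward-deterministic PRM. ∎

## An Excursus on Irreducibility and Pumping

A nonempty set $Z\subseteq\mathbb R^n$ is *irreducible* if a product of real polynomials vanishes on $Z$ only when one of its factors does. We use three standard facts about the Zariski topology.

1. Every subset of $\mathbb R^n$ is the union of finitely many maximal irreducible subsets, its *components*. Each of its irreducible subsets lies in a component.
2. Subspaces are irreducible, and so are linear images of irreducible sets.
3. A polynomial with finitely many values on an irreducible set is constant on it.

We also use two classical theorems on matrix products.

**Lemma 1 (Jacob 1980; Reutenauer 1980).** *For every $m$ there is a $D$ such that any sequence $A_1,\dots,A_D$ of real $m\times m$ matrices has a product $A=A_i\cdots A_j$, with $i\le j$, satisfying $\operatorname{rank}A=\operatorname{rank}A^2$.*

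**Lemma 2 (McNaughton and Zalcstein 1975).** *A finitely generated semigroup of matrices over a field is finite if each of its elements has finitely many distinct powers.*

Fix a marginal representation $(\alpha,M,B)$ of dimension $m$. Put $\xi_u=\alpha M(u)$, and take $D$ from Lemma 1. For a row vector $\delta\in\mathbb R^m$, call a time $t\ge1$ *active* along $x\in\Sigma^\omega$ if $\delta M(x_{\le t})B\neq0$.

Let $K$ be the set of vectors with finitely many active times along each $x$. Let $S_k$ be the set of vectors with at most $k$ active times along each $x$. The set $K$ is a subspace invariant under every $M(\ell)$, and

$$u\approx v\iff \xi_u-\xi_v\in K.$$

**Lemma 3.** *For any $e\ge m$, the following are equivalent:*

- *(a) $\delta\in K$;*
- *(b) $\delta M(v)M(y)^eB=0$ for all $v\in\Sigma^*$ and $y\in\Sigma^+$;*
- *(c) $\delta\in S_D$.*

*Proof.* We begin with an observation. If $\operatorname{rank}A^j=\operatorname{rank}A^{j+1}$, then $0$ has multiplicity at most $j$ in the minimal polynomial of $A$. Hence, for any $k_0$, the matrix $A^j$ is a linear combination of powers $A^k$ with $k\ge k_0$. The rank condition always holds for $j\ge m$.

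Clearly (c) implies (a). Assume (a) and put $A=M(y)$. Reading $vy^\omega$ shows that $\delta M(v)A^kB=0$ for all large $k$. The observation gives (b).

Assume (b), and suppose that $t_0<\dots<t_D$ are active along $x$. Apply Lemma 1 to the matrices of the $D$ factors between these times. We obtain $v=x_{\le t_i}$ and $vy=x_{\le t_j}$, with $i<j$, such that $A=M(y)$ has the same rank as $A^2$. Using (b) with $vy^{k-e}$ in place of $v$ gives $\delta M(v)A^kB=0$ for all $k\ge e$. By the observation, $\delta M(v)AB=0$, although $t_j$ is active. This contradiction proves (c). ∎

## Constructing Probabilistic Machines from Marginals

Suppose that $R$ has a marginal representation. A *copy* is a simulation of the chain $M$, driven by the labels. With unbounded memory, we could start infinitely many copies from $\alpha$ and spend one on each reward.

With finite memory, new copies must be started after the history has been forgotten. We start them from a representative of its $\approx$-class. Such a copy has the wrong reward law at no more than $D$ later times, and the machine must recognize those times.

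### Monitors

**Definition 4 (Monitor).** A *monitor* is a complete deterministic finite automaton with some transitions marked as alarms. A nonempty word *alarms* if its last transition is marked. We require that:

- (M1) every word has at most $D$ alarming prefixes;
- (M2) if $u\approx v$ and $z\in\Sigma^+$ does not alarm, then $R(uz)=R(vz)$.

**Lemma 4.** *Every reward function with a marginal representation has a monitor.*

*Proof.* Let $Z\subseteq S_k$ be irreducible. We claim that, along any $x$, at most $k$ times are active for some element of $Z$. Otherwise, take $k+1$ such times. For each, choose a coordinate of $\delta\mapsto\delta M(x_{\le t})B$ that does not vanish on $Z$. The product of these coordinates does not vanish on $Z$, so a single $\delta\in Z$ has $k+1$ active times. This is impossible.

The states of the monitor are the pairs $(k,Z)$, where $0\le k\le D$ and $Z$ is a component of $S_k$. The initial state is $(D,K)$, which is a state because $S_D=K$ is a subspace. The transition from $(k,Z)$ on $\ell$ is defined as follows.

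- If $ZM(\ell)B=\{0\}$, choose a component $Z'$ of $S_k$ containing the irreducible set $ZM(\ell)\subseteq S_k$. Move to $(k,Z')$ without an alarm.
- Otherwise, time $1$ is active for some element of $Z$ along every word $\ell x$. By the claim, $k\ge1$ and $ZM(\ell)\subseteq S_{k-1}$. Choose a component $Z'$ of $S_{k-1}$ containing $ZM(\ell)$. Move to $(k-1,Z')$ with an alarm.

Each alarm decreases $k$, which gives (M1). By induction, the component reached on $w$ contains $KM(w)$. Thus $KM(z)B=\{0\}$ whenever $z$ does not alarm, which gives (M2). ∎

### The Sampler

Assume now that $\approx$ has finite index, and choose a history $\mathsf{rep}(c)$ in each class $c$. A *cohort* is a list of at most $D+1$ copies started at the same time.

> **Algorithm 1: Independent Reward Sampler**
>
> Start with $c=[\varepsilon]$, a *root* cohort of $D+1$ independent copies drawn from $\alpha$, and an empty list of further cohorts. On each label $\ell$:
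>
> 1. Move every stored copy independently by $M(\ell)$. Advance the monitor of every listed cohort.
> 2. Select the youngest listed cohort whose monitor did not just alarm. If there is none, select the root.
> 3. Remove the first copy of the selected cohort. If that copy is in state $q$, emit a reward drawn from row $q$ of $B$.
> 4. Update $c$ by $\ell$. Append a cohort of $D+1$ independent copies drawn from $\xi_{\mathsf{rep}(c)}$, with its own monitor in the initial state.
> 5. Delete each listed cohort whose monitor is in the same state as that of a younger listed cohort.

Line 2 spends an old copy only when all younger cohorts have alarmed. Line 5 leaves at most one listed cohort per monitor state. The sampler therefore has finitely many configurations and defines a PRM. Its behavior on selecting an empty cohort may be fixed arbitrarily, since we show next that this never happens.

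## Correctness, Cloning, & Characterization

We first verify the sampler and prove the no-cloning bound. These two results give the characterization, from which we derive a bound on the index and a decision procedure.

**Theorem 1.** *If $R$ has a marginal representation and $\approx$ has finite index, then Algorithm 1 encodes $R$.*

*Proof.* Fix labels $\ell_1\ell_2\cdots$. Give the root the number $0$, and give the cohort created in step $s$ the number $s$. Call $s$ *eligible* at time $t>s$ if $s=0$ or $\ell_{s+1}\cdots\ell_t$ does not alarm. Let $\sigma(t)$ be the largest eligible $s<t$, whether or not that cohort has been deleted.

*The selected cohort is $\sigma(t)$.* Suppose that $s$ was deleted before step $t$ because of a younger cohort $s'$. Their monitors, if continued, agree from then on. So $s'$ is eligible at $t$ whenever $s$ is, and $\sigma(t)\ne s$. Hence cohort $\sigma(t)$ is still present, and line 2 selects it.

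*No cohort runs out.* If $\sigma(t)=s$, then either $t=s+1$ or cohort $s+1$ is ineligible at $t$. In the second case $\ell_{s+2}\cdots\ell_t$ alarms, which by (M1) holds for at most $D$ values of $t$. So $s$ is selected at most $D+1$ times.

*Each reward has the right law.* Let $s=\sigma(t)$. For $s=0$ this is immediate. For $s\ge1$, put $u=\ell_1\cdots\ell_s$ and $z=\ell_{s+1}\cdots\ell_t$. The reward has law $R(\mathsf{rep}([u])z)$, which equals $R(uz)$ by (M2).

*The rewards are independent.* The labels alone determine which copies are created, their initial distributions, and when they are spent. The copies evolve independently, and different rewards use different copies. This proves (1). ∎

The next result limits how often any encoder can use what its random state knows about the past.

**Theorem 2 (No Cloning).** *If a PRM with $n$ states encodes $R$, then $R$ has finite depth $d$, and*

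$$\left\lfloor (d+2)^2/4\right\rfloor\le n.$$

*In particular, $d<2\sqrt n$.*

*Proof.* Put $G(\ell)=\sum_\gamma\mathbf H(\ell\gamma)$, and extend $G$ multiplicatively to words. Let $\pi_u=\mathbf y_IG(u)$ and $X=\{\pi_u:u\in\Sigma^*\}$. Let $V$ be the space of restrictions of linear forms to $X$, so that $\dim V\le n$. Define the linear forms

$$f_{x,t,\gamma}(\pi)=\pi\,G(x_{\le t-1})\,\mathbf H(x_t\gamma)\,\mathbf 1 .$$

Start $H$ from $\pi$ and read $x$. The probability of prescribed rewards $\gamma_i$ at distinct times $t_i$ is linear in $\pi$. For $\pi=\pi_u$, summing (1) over all other rewards shows that this probability is $\prod_iR(ux_{\le t_i})(\gamma_i)$. Consequently $f_{x,t,\gamma}(\pi_u)=R(ux_{\le t})(\gamma)$, and:

> (∗) Every product of forms $f_{x,t,\gamma}$ with a common $x$ and distinct times belongs to $V$. This includes the empty product.

We also need the following fact about an irreducible set $Z$.

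> (†) If a polynomial $g$ does not vanish on $Z$, and polynomials $h_1,\dots,h_k$ are nonconstant on $Z$, then the functions $g\prod_{i\in I}h_i$, for $I\subseteq\{1,\dots,k\}$, span a space of dimension at least $k+1$ on $Z$.

To see this, let $U_0=\mathbb Rg$ and $U_i=U_{i-1}+h_iU_{i-1}$, as spaces of functions on $Z$. If $U_i=U_{i-1}$, then multiplication by $h_i$ is an endomorphism of $U_{i-1}$. Its characteristic polynomial $p$ satisfies $p(h_i)g=0$ on $Z$. Irreducibility gives $p(h_i)=0$, so $h_i$ takes finitely many values and is constant. This is a contradiction, so the dimension increases at every step.

For irreducible $Z\subseteq X$, call $t$ *varying* along $x$ if some $f_{x,t,\gamma}$ is nonconstant on $Z$. Let $b(Z)$ be the supremum over $x$ of the number of varying times. By (∗) and (†) with $g=1$, we have $b(Z)\le n-1$. Let $b$ be the largest value of $b(Z)$.

Partition the histories $u$ according to the first component of $X$ that contains $\pi_u$. Two histories of the same part disagree only at varying times. Hence $d\le b$, and it remains to bound $b$.

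Suppose that $b(Z)=j\ge1$. Take an $x$ attaining this value, and let $t$ be its first varying time. The set $Z'=ZG(x_{\le t})\subseteq X$ is irreducible. Along any $x'$, it has exactly one varying time fewer than $Z$ has along $x_{\le t}x'$. So $b(Z')=j-1$. Iterating gives irreducible sets $Z_0,\dots,Z_b\subseteq X$ with $b(Z_j)=j$.

Put $k=\lfloor b/2\rfloor$ and fix $j$ with $k\le j\le b$. Take $j$ forms $f_{x,t,\gamma}$, with a common $x$ and distinct times, that are nonconstant on $Z_j$. For $i<j$, at least $j-i$ of them are constant on $Z_i$. Taking $i=j-1,j-2,\dots,k$ in turn, we can therefore choose distinct forms $f^{(i)}$ among them such that $f^{(i)}$ has a constant value $c_i$ on $Z_i$. Set

$$g=\prod_{i=k}^{j-1}\bigl(f^{(i)}-c_i\bigr).$$

This polynomial vanishes on $Z_k,\dots,Z_{j-1}$. By irreducibility, it does not vanish on $Z_j$.

Apply (†) to $g$ and the $k$ unused forms. Expanding $g$ and using (∗) shows that all the resulting functions lie in $V$. Thus $V$ contains $k+1$ functions that vanish on $Z_k,\dots,Z_{j-1}$ and are linearly independent on $Z_j$.

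These families, for $j=k,\dots,b$, are jointly independent. Indeed, a nontrivial combination is nonzero on $Z_j$ for the least $j$ whose family it uses. Therefore

$$n\ge(k+1)(b-k+1)=\left\lfloor(b+2)^2/4\right\rfloor .\qquad∎$$

We can now state the main result.

**Theorem 3 (Characterization).** *A reward function is encoded by a PRM if and only if it has a marginal representation and $\approx$ has finite index. More precisely, if $R$ has a marginal representation of dimension $m$, and $N=m!$, then the following are equivalent:*

- *(i) some PRM encodes $R$;*
- *(ii) $R$ has finite depth;*
- *(iii) $\approx$ has finite index;*
- *(iv) for all $u,x,v\in\Sigma^*$ and $y\in\Sigma^+$,*

$$R(u\,x^{N}v\,y^{N})=R(u\,x^{2N}v\,y^{N}).\tag{2}$$

*Proof.* Every encodable function has a marginal representation, so it suffices to prove the four equivalences. Theorem 2 shows that (i) implies (ii). By definition, (ii) implies (iii). Theorem 1 shows that (iii) implies (i).

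By Lemma 3 with $e=N$, condition (iv) says exactly that

$$\xi_u\bigl(M(x)^N-M(x)^{2N}\bigr)\in K\quad\text{for all }u,x\in\Sigma^*.\tag{3}$$

Assume (iii). Fix $u,x$ and put $A=M(x)$. Since $K$ is an invariant subspace, the polynomials $p(\lambda)$ with $\xi_up(A)\in K$ form an ideal. It contains the characteristic polynomial of $A$. It also contains some $\lambda^i(\lambda^r-1)$ with $r\ge1$, because two of the histories $ux^j$ are eventually equivalent.

The generator of the ideal divides both polynomials. So it has $0$ as a root of multiplicity at most $m$, and its other roots are simple and are eigenvalues of $A$ of modulus one. By the Perron–Frobenius theorem, such eigenvalues of an $m\times m$ stochastic matrix are roots of unity of order at most $m$. The generator therefore divides $\lambda^N(\lambda^N-1)$, which proves (3).

Conversely, assume (3), and let $E$ be the span of all $\xi_u$. The matrices $M(x)$ induce a finitely generated monoid of operators on $E/(E\cap K)$. Each of these operators satisfies $A^N=A^{2N}$, so the monoid is finite by Lemma 2. The vectors $\xi_u$ thus have finitely many images modulo $K$, which is (iii). ∎

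The proof of Theorem 2 never uses the signs of the entries, and it works with any final vector in place of $\mathbf 1$. Hence, if $R$ has a marginal representation and some real weighted automaton computes the right side of (1), then a PRM computes it too.

As in the classical Myhill–Nerode theorem, the index is a lower bound on the number of states.

**Theorem 4.** *Let a PRM with $n$ states encode $R$. If some state has positive probability after both $u$ and $v$, then $u\approx v$. Consequently, $\approx$ has at most $n$ classes.*

*Proof.* Let the state $q$ have probability at least $c>0$ under both $\pi_u$ and $\pi_v$. Suppose that $u\not\approx v$. Take a marginal representation, and take $N$ as in Theorem 3. Lemma 3 with $e=2N$ gives $z\in\Sigma^*$ and $y\in\Sigma^+$ such that $\mu=R(uzy^{2N})$ differs from $\nu=R(vzy^{2N})$.

Identity (2) gives $R(wy^{2N})=R(wy^{3N})$ for every $w$. Hence $R(uzy^{jN})=\mu$ and $R(vzy^{jN})=\nu$ for all $j\ge2$.

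Let $P_j$ and $Q_j$ be the laws of the reward sequence on $zy^{jN}$, starting from $\pi_u$ and $\pi_v$ respectively. Both dominate $c$ times the law starting from $q$. Their affinity $\sum_r\sqrt{P_j(r)Q_j(r)}$ is therefore at least $c$.

By (1), both laws are product measures. Affinity is multiplicative over products and never exceeds one, so

$$c\le\Bigl(\sum_\gamma\sqrt{\mu(\gamma)\nu(\gamma)}\Bigr)^{j-1}.$$

Since $\mu\ne\nu$, the right side tends to zero, a contradiction. ∎

Call $R$ *repeatable* if each label $\ell$ has a nonempty word $y_\ell$ such that $R(w\ell y_\ell)=R(w\ell)$ for all $w$. For instance, $R$ is repeatable if repeating the current label leaves the reward distribution unchanged. For such functions, random transitions add neither expressiveness nor succinctness.

**Corollary 1.** *If a PRM with $n$ states encodes a repeatable $R$, then $R$ is given by a stochastic reward machine with at most $n$ states.*

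*Proof.* Appending suitable words $y_\ell$ repeats any disagreement infinitely often. So $\approx$ coincides with $\equiv$. Apply Theorem 4 and Proposition 1. ∎

Finally, we turn identity (2) into a decision procedure, following the method of Guttenberg et al. (2026).

**Theorem 5.** *Given a PRM $H$ with an explicit table of rational transition probabilities, it is decidable in polynomial space whether some PRM encodes $R_H$.*

*Proof.* Form the marginal representation on $Y\times\Gamma$. Identity (2) fails exactly when, for some words $u,x,v,y$ and label $\ell$,

$$\Delta=\alpha M(u)\bigl(M(x)^N-M(x)^{2N}\bigr)M(v)\bigl(M(\ell)M(y)\bigr)^NB\ne0 .$$

With the other words fixed, each coordinate of $\Delta$ is a polynomial of degree at most $2N$ in the matrix of any one word. The space of such polynomials has dimension at most $T=(2N+1)^{m^2}$.

Let $W_k$ be the subspace of polynomials vanishing on all $M(w)$ with $|w|\le k$. Then $W_{k+1}$ consists of those $p\in W_0$ for which $A\mapsto p(AM(\ell'))$ lies in $W_k$ for every label $\ell'$. So this descending chain is constant from its first repetition, and hence from $k=T$. Replacing the four words one at a time, we may assume that each has length at most $T$.

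Both $N$ and $T$ have polynomially many bits. Let $q$ be a common denominator of the input. Multiplying a nonzero coordinate of $\Delta$ by a suitable power of $q$ gives a nonzero integer with exponentially many bits. Some prime with polynomially many bits divides neither this integer nor $q$.

A nondeterministic procedure guesses such a prime. It then guesses the words letter by letter, stores only their matrices modulo the prime, and computes the powers by repeated squaring. A nonzero residue certifies that $\Delta\neq0$. The procedure uses polynomial space, and Savitch's theorem completes the proof. ∎

## Evaluation on the Office Example

The functions of Example 1 separate the classes above and show that the order in Theorem 2 is optimal.

**Proposition 2.** *No PRM encodes $R_\infty$. For finite $d\ge1$, no reward-deterministic PRM encodes $R_d$, its depth is at least $d$, and the least size $n_d$ of an encoder satisfies*

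$$\left\lfloor(d+2)^2/4\right\rfloor\le n_d\le 1+d(d+1)/2 .$$

*Proof.* For $R_d$, any two of the histories $\varepsilon,a,a^2,\dots$ disagree exactly $d$ times along $o^\omega$. For $d=\infty$, the relation $\approx$ thus has infinite index, and Theorem 3 applies. For finite $d$, the relation $\equiv$ has infinite index and the depth is at least $d$. Proposition 1 and Theorem 2 give the negative claims and the lower bound.

For the upper bound, start with $d$ hot cups. On $a$, each hot cup cools independently with probability $1/2$. On $o$, serve a uniformly random remaining cup and pay $1$ if it is hot. Conditional on the serving order, the rewards come from different cups. They are therefore independent, and their laws are those of $R_d$ whatever the order.

It suffices to store the number $j$ of remaining cups and the number $i$ of hot ones. We use the states $(j,i)$ with $1\le i\le j\le d$, and one sink for $i=0$. Each transition determines its reward, so this is a PRM of the stated size. ∎

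In particular, $n_1=2$ and $n_2=4$. The function $R_1$ is encoded by a two-state PRM, yet by no hypothesis that the learner of Dohmen et al. can output. Exact identification by a finite hypothesis therefore requires finite index of $\equiv$, which is stronger than their assumption. By Corollary 1, the two conditions coincide for repeatable rewards.

## Conclusion

We characterized the reward functions encoded by PRMs as those with a marginal representation and finitely many classes of eventually equivalent histories. Random transitions add expressive power even when rewards are independent. With $n$ states, however, whatever lies beyond a finite summary of the past can affect only $O(\sqrt n)$ later rewards. These restrictions concern the joint law, which is what a learner observes in reward traces. The expected return of a policy that sees neither rewards nor machine states depends only on the marginals.

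Three quantitative questions remain open. The least number of states that permits depth $d$ lies asymptotically between $d^2/4$ and $d^2/2$. We have not optimized the size of the sampler, and we have no hardness result to match Theorem 5.
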